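\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\As}{A_{\mathrm s}}
\newcommand{\Aw}{A_{\mathrm w}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\Hid}{\mathcal H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\ps}{\partial^{\mathrm s}}
\DeclareMathOperator{\capa}{cap}

\title{On the Entire Generalized Differential and Strong Stationarity for the Bilateral Obstacle Problem with Localized Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

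\begin{abstract}
We study unilateral and bilateral obstacle problems in which the control acts only in a subdomain, which may be arbitrarily small, or through Dirichlet data on a part of the boundary. For such problems, earlier results provide at most single elements of the Bouligand generalized differential of the solution operator. We determine the entire differential, in both the strong and the weak operator topology, as well as the points of G\^ateaux differentiability and the Clarke subdifferential of reduced objectives. We also prove that B-stationarity is equivalent to a system of strong stationarity with a unique multiplier, and we decide when the classical system of Mignot remains necessary. The proofs split the weakly active set into a part that is visible from the control region and a hidden part. On the hidden part, monotonicity turns each constraint into an equation or removes it. On the visible part, unique continuation provides a constraint qualification. The active sets are assumed to be closed and disjoint, but no nondegeneracy or regularity of the free boundary is needed. The bilateral case requires a topological condition, which holds for a connected control region in a simply connected domain. An example shows that it cannot be omitted.
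\end{abstract}

{\small\noindent\textbf{Key words---} obstacle problem, localized control, generalized derivative, strong stationarity, unique continuation, capacitary measure

\noindent\textbf{AMS subject classifications---} 49J40, 49J52, 49K20, 49K40, 35B60}

\section{Introduction}

This paper is concerned with the solution operator $S_f\colon U\to H_0^1(\Omega)$, $u\mapsto y$, of the bilateral obstacle problem
\begin{equation}\label{BOP}
\text{Find } y\in K_\psi^\varphi:\quad \langle Ly-f(u),z-y\rangle\ge0\quad\forall\,z\in K_\psi^\varphi,
\end{equation}
where $K_\psi^\varphi:=\{z\in H_0^1(\Omega)\mid\psi\le z\le\varphi\text{ q.e.}\}$, in the situation that the control $u$ acts only on a small part of the domain or of its boundary. Throughout, $\Omega\subseteq\mathbb R^d$, $d\ge2$, is open, bounded and connected, and $L\colon H_0^1(\Omega)\to H^{-1}(\Omega)$ is a coercive operator of the form
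\[
\langle Ly,z\rangle=\int_\Omega a\nabla y\cdot\nabla z+(b\cdot\nabla y+c\,y)\,z\diff x .
\]
The coefficients are bounded measurable functions on $\mathbb R^d$, $a$ and $b$ are Lipschitz continuous, and $a$ is symmetric and uniformly positive definite. The functions $\psi,-\varphi\colon\Omega\to[-\infty,\infty)$ are quasi upper semicontinuous, and $K_\psi^\varphi\ne\emptyset$. This includes unilateral problems ($\varphi\equiv\infty$) and thin obstacles. Finally, $U$ is a separable Banach space and $f\colon U\to H^{-1}(\Omega)$ is continuously differentiable. Then $S_f$ is well defined and locally Lipschitz continuous.

We fix $u\in U$ and write $y:=S_f(u)$ and $B:=f'(u)$. The active sets are $A_\psi:=\{y=\psi\}$ and $A^\varphi:=\{y=\varphi\}$, and the inactive set $I$ is the complement of their union. This union consists of the strictly active set $\As$ and the weakly active set $\Aw$, see Section~\ref{Sec:Diff}. The first assumption says that the control acts in an open set $\omega$ and nowhere else.

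\begin{assumption}\label{Ass:Control}
There is a nonempty open set $\omega\subseteq\Omega$ with the following properties.
\begin{enumerate}
\item If $z\in H_0^1(\Omega)$ vanishes a.e.\ in $\omega$, then $\langle f(u')-f(u),z\rangle=0$ for all $u'\in U$.
\item If $p\in H_0^1(\Omega)$ satisfies $\langle Bh,p\rangle=0$ for all $h\in U$ and $\langle Lz,p\rangle=0$ for all $z\in H_0^1(I\cap\omega)$, then $p=0$ a.e.\ in $\omega$.
\end{enumerate}
\end{assumption}

The model case is $U=L^2(\omega)$ with $f(u)=f_0+1_\omega u$. Dirichlet boundary controls are covered as well, see Example~\ref{Ex:Boundary}. The second assumption concerns the active sets outside $\omega$.

\begin{assumption}\label{Ass:Sets}
The following conditions hold.
\begin{enumerate}
\item Up to sets of capacity zero, $A_\psi\setminus\omega$ and $A^\varphi\setminus\omega$ coincide with disjoint sets $E_\psi,E^\varphi\subseteq\Omega\setminus\omega$ that are closed in $\Omega$.
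\item One of the sets $E_\psi,E^\varphi$ is empty, or every path in $\Omega$ with both end points in $\omega$ is homotopic, with fixed end points, to a path in $\omega$.
\end{enumerate}
\end{assumption}

The first condition holds if $\psi<\varphi$ are continuous and $f(u)\in L^q(\Omega)$ with $q>d/2$, since then $y$ is continuous \cite{DMMV,KZ}. The second holds for every $\omega$ in the unilateral case. In the bilateral case it holds, for instance, if $\Omega$ is simply connected and $\omega$ is connected.

The directional differentiability of $S_f$ is due to Mignot and Haraux \cite{Mignot,Haraux}. Limits of G\^ateaux derivatives form the Bouligand generalized differential. They supply subgradients for bundle methods \cite{HU} and Newton derivatives for semismooth methods \cite{CW}. For discretized problems we refer to \cite{HR}. In function space, following the study of a semilinear equation in \cite{CCMW}, Rauls and Wachsmuth \cite{RW} described the whole differential for the unilateral problem with $L=-\Delta$, $U=H^{-1}(\Omega)$ and $f=\operatorname{id}$. Their result for the weak operator topology needs continuity assumptions, and it is applied to penalty methods in \cite{AW}. For monotone control operators, which include our model case, Rauls and Ulbrich constructed one element of the differential for the unilateral problem \cite{RU1} and two elements for the bilateral problem \cite{RU2}. The latter paper is our starting point. As remarked in \cite{RW}, it is hard to reach the entire differential by the monotone approach.

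The theory of optimality conditions has a similar gap. Strong stationarity goes back to \cite{Mignot,MP}, see also \cite{HS,OJS,Christof}. Its standard derivation needs control directions that are dense in $H^{-1}(\Omega)$. With bounds on a control acting in all of $\Omega$, it holds under additional conditions and fails in general \cite{Wachsmuth}. For controls that act away from the weakly active set, we know of no earlier multiplier system that is equivalent to the primal first order condition.

We close both gaps under Assumptions~\ref{Ass:Control} and~\ref{Ass:Sets}. Let $G$ be the union of the components of $I\cup\omega$ that meet $\omega$, and let the \emph{hidden set} $\Hid$ be the largest quasi-open set disjoint from $G$. It splits into a part $\Hid_\psi$ that is shielded from $\omega$ by the lower active set and a part $\Hid^\varphi$ that is shielded by the upper one. Put
\[
\Gamma:=\Aw\setminus\Hid,\qquad
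\Dmin:=I\cup(\Hid_\psi\cap A_\psi\cap\Aw)\cup(\Hid^\varphi\cap A^\varphi\cap\Aw),\qquad
\Dmax:=\Dmin\cup\Gamma .
\]
Roughly speaking, the \emph{visible weakly active set} $\Gamma$ consists of the weakly active points in $\omega$ and on the boundary of $G$. Denote by $R_D$ the solution operator of the Dirichlet problem for $L$ on $D$, and by $R_\mu$ that for $L+\mu$ with a capacitary measure $\mu$. Theorem~\ref{Thm:Main} states that the differentials in the strong and in the weak operator topology are
\begin{align*}
\ps S_f(u)&=\{R_DB\mid D\text{ quasi-open},\ \Dmin\subseteq D\subseteq\Dmax\},\\
\partial S_f(u)&=\{R_\mu B\mid\mu=0\text{ on }\Dmin,\ \mu=\infty\text{ outside }\Dmax\},
\end{align*}
and that $S_f$ is G\^ateaux differentiable at $u$ exactly if $\capa(\Gamma)=0$. By Theorem~\ref{Thm:Stationarity}, B-stationarity is equivalent to a system of strong stationarity whose sign conditions are imposed on $\Gamma$ only. By Theorem~\ref{Thm:Classical}, the classical system, which imposes them on all of $\Aw$, is necessary for every objective if and only if $\capa(\Aw\cap\Hid)=0$.

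Our strategy has three steps. First, we show that any change of the control can only raise the state in $\Hid_\psi$ and only lower it in $\Hid^\varphi$. We can therefore modify the obstacles, without changing $S_f$, so that the weakly active set becomes $\Gamma$. In particular, the two domains found in \cite{RU2} are the only ones that occur in the hidden set, one in $\Hid_\psi$ and the other in $\Hid^\varphi$. Second, unique continuation shows that the modified problem satisfies a density condition, which plays the role of the linear independence constraint qualification. Third, we derive the differentials and the multiplier rule from this condition.

The third step differs from the case $U=H^{-1}(\Omega)$ in two respects. A prescribed active set can no longer be produced by choosing the state and reading off the control. It is only approached along directions whose norms may be unbounded, which leads to an iterated limit. Moreover, capacitary measures have to be approximated by holes inside the given set $\Gamma$, which may have no interior and no regularity.

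Section~\ref{Sec:Basics} collects the tools, and Section~\ref{Sec:Diff} describes the directional derivative. Section~\ref{Sec:Hidden} contains the first two steps. Section~\ref{Sec:Limits} identifies the limits of G\^ateaux derivatives. The main theorems are proved in Section~\ref{Sec:Main}, where we also show that the topological condition cannot be omitted.

\section{Basic Definitions and Auxiliary Results}\label{Sec:Basics}

We use the norm $\|\nabla z\|_{L^2(\Omega)}$ on $H_0^1(\Omega)$ and write $z_\pm:=\max(0,\pm z)$. A subscript $+$ on a space denotes its nonnegative cone. The operations $\max$ and $\min$ are continuous on $H_0^1(\Omega)$. They are also weakly sequentially continuous, by the compact embedding into $L^2(\Omega)$. Closures and boundaries of subsets of $\Omega$ are taken relative to $\Omega$.

\subsection{Capacity Theory}

Capacity, quasi-open sets and quasi-continuity are defined as in \cite[Sect.~2.1]{RU2}. We work with quasi-continuous Borel representatives of Sobolev functions and with Borel representatives of quasi-open sets. Relations between such functions and sets are understood up to capacity zero. For quasi-open $O$, the space $H_0^1(O)$ consists of the $z\in H_0^1(\Omega)$ that vanish q.e.\ outside $O$. A function $\psi$ is quasi upper semicontinuous if all sets $\{\psi<t\}$ are quasi-open.

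Three standard facts will be used without comment, see \cite[Lem.~2.3]{RU2} and \cite[Lem.~2.5]{RW}. A convergent sequence in $H_0^1(\Omega)$ has a q.e.\ convergent subsequence. An inequality between Sobolev functions that holds a.e.\ in a quasi-open set holds q.e.\ there. A nonnegative element of $H^{-1}(\Omega)$ acts on $H_0^1(\Omega)$ by integration against a Radon measure that does not charge sets of capacity zero.

\begin{lemma}\label{Lem:Cap}
Let $O,O'\subseteq\Omega$ be quasi-open.
\begin{enumerate}
\item There is $e\in H_0^1(\Omega)_+$ with $\{e>0\}=O$.
\item If $O$ is the union of an increasing sequence of quasi-open sets $O_n$ and $z\in H_0^1(O)_+$, then there are bounded $z_n\in H_0^1(O_n)$ with $0\le z_n\le z$ and $z_n\to z$.
\item The set $H_0^1(O)_++H_0^1(O')_+$ is dense in $H_0^1(O\cup O')_+$. If $O\cap O'=\emptyset$ and $z\in H_0^1(O\cup O')$, then $1_Oz\in H_0^1(O)$.
\item For $e\in H_0^1(\Omega)_+$, the functions $z\in H_0^1(\Omega)$ with $0\le z\le e$ span a dense subspace of $H_0^1(\{e>0\})$.
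\item Every family of quasi-open sets has a countable subfamily whose union contains each member of the family.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement is contained in \cite[Lem.~2.3]{RU2}. The same lemma, which rests on \cite{KM}, gives $v_n\in H_0^1(O_n)$ with $v_n\to z$. For the second statement, take $z_n:=\min((v_n)_+,z,k_n)$ with sufficiently large constants $k_n$. The density in the third statement is \cite[Lem.~2.4]{RW}. For disjoint sets, $H_0^1(O)$ and $H_0^1(O')$ are orthogonal, so their sum is closed and equals $H_0^1(O\cup O')$. The fourth statement follows from the second with $O_n=\{e>1/n\}$. For the last one, choose a function $e$ as in the first statement for each member, and select a countable dense subset of these functions.
\end{proof}

We say that $\xi\in H^{-1}(\Omega)$ \emph{vanishes on} a quasi-open set $O$ if it annihilates $H_0^1(O)$. By Lemma~\ref{Lem:Cap}, this property passes to countable unions, and there is a largest quasi-open set on which $\xi$ vanishes.

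\subsection{Relaxed Dirichlet Problems}

Let $\M_0$ be the set of capacitary measures, that is, of Borel measures on $\Omega$ with values in $[0,\infty]$ that vanish on sets of capacity zero. For $\mu\in\M_0$, the space $V_\mu:=H_0^1(\Omega)\cap L^2(\mu)$ is a Hilbert space. For $\zeta\in H^{-1}(\Omega)$ we denote by $R_\mu\zeta$ the solution of
\begin{equation}\label{Relaxed}
\text{Find }\eta\in V_\mu:\quad\langle L\eta,z\rangle+\int_\Omega\eta z\diff\mu=\langle\zeta,z\rangle\quad\forall\,z\in V_\mu .
\end{equation}
The operators $R_\mu\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ are bounded uniformly in $\mu$. The range of $R_\mu$ is dense in $V_\mu$. Indeed, by the Lax--Milgram lemma, every continuous functional on $V_\mu$ is given by the left-hand side of \eqref{Relaxed} with a fixed $z$. If it annihilates the range, then $\langle\zeta,z\rangle=0$ for all $\zeta$, so $z=0$.

A quasi-open set $D$ corresponds to the measure that is zero on subsets of $D$ and infinite on all other Borel sets. For this measure we write $D$ as the subscript. Thus $R_D$ is the solution operator of the Dirichlet problem on $H_0^1(D)$. For quasi-open sets $D_-\subseteq D_+$ we put
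\[
\M(D_-,D_+):=\{\mu\in\M_0\mid\mu(D_-)=0,\ V_\mu\subseteq H_0^1(D_+)\}.
\]
The last condition is the meaning of ``$\mu=\infty$ outside $D_+$''. Note that $\mu\in\M(D,D)$ implies $R_\mu=R_D$.

We write $R_{\mu_n}\rightharpoonup R_\mu$ for convergence in the weak operator topology. Let $L_0:=-\operatorname{div}(a\nabla\,\cdot\,)$, let $R^0_\mu$ be defined like $R_\mu$ with $L_0$ in place of $L$, and set
\[
w_\mu:=R^0_\mu1,\qquad\nu_\mu:=1-L_0w_\mu\in H^{-1}(\Omega).
\]

\begin{theorem}\label{Thm:Gamma}
The following statements hold.
\begin{enumerate}
\item We have $w_\mu\ge0$ and $\nu_\mu\ge0$, and $w_{D'}\le w_D$ whenever $D'\subseteq D$.
\item Every sequence in $\M_0$ has a subsequence with $w_{\mu_n}\rightharpoonup w_\mu$ in $H_0^1(\Omega)$ for some $\mu\in\M_0$.
\item If $w_{\mu_n}\rightharpoonup w_\mu$ in $H_0^1(\Omega)$, then $R_{\mu_n}\rightharpoonup R_\mu$.
\end{enumerate}
\end{theorem}

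\begin{proof}
For $L=L_0$, see \cite[Sects.~2--4]{DMG} and \cite{DMM}. In general, $\eta_n:=R_{\mu_n}\zeta$ is bounded and satisfies $\eta_n=R^0_{\mu_n}(\zeta-(L-L_0)\eta_n)$. Since $L-L_0$ is compact, every weak accumulation point satisfies $\eta=R^0_\mu(\zeta-(L-L_0)\eta)$, that is, $\eta=R_\mu\zeta$.
\end{proof}

\begin{lemma}\label{Lem:Pass}
Let $R_{\mu_n}\rightharpoonup R_\mu$ and let $O$ be quasi-open.
\begin{enumerate}
\item Let $\varepsilon>0$ and $\rho_n\to0$ in $H_0^1(\Omega)$ with $\rho_n\ge0$. If $\mu_n(O\cap\{\rho_n<\varepsilon\})=0$ for all $n$, then $\mu(O)=0$.
\item Let $V_\mu\subseteq H_0^1(O)$ and $\lambda_n\to\lambda$ in $H^{-1}(\Omega)$. If $\lambda_n$ annihilates $V_{\mu_n}\cap H_0^1(O)$ for all $n$, then $\lambda$ annihilates $V_\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
ad 1.: Choose $e\in H_0^1(\Omega)$ with $0\le e\le\varepsilon$ and $\{e>0\}=O$. The functions $e_n:=(e-\rho_n)_+$ converge to $e$ and vanish $\mu_n$-a.e. Hence $R_{\mu_n}Le_n=e_n$, and in the limit $R_\mu Le=e$. Testing \eqref{Relaxed} with $e$ gives $\int e^2\diff\mu=0$.

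ad 2.: By density, it suffices to consider $v=R_\mu\zeta$. Put $v_n:=R_{\mu_n}\zeta$ and $z_n:=\max(-|v|,\min(v_n,|v|))$. Then $|z_n|\le\min(|v_n|,|v|)$, so $z_n\in V_{\mu_n}\cap H_0^1(O)$. Since $z_n\rightharpoonup v$, we get $\langle\lambda,v\rangle=\lim\langle\lambda_n,z_n\rangle=0$.
\end{proof}

\subsection{Generalized Derivatives and Unique Continuation}

Let $\mathcal D\subseteq U$ be the set of points at which $S_f$ is G\^ateaux differentiable. It is dense, as is the case for every locally Lipschitz map from a separable Banach space to a Hilbert space \cite{Aronszajn}.

\begin{definition}
The \emph{Bouligand generalized differential} $\partial S_f(u)$ consists of all limits, in the weak operator topology, of sequences $S_f'(u_n)$ with $u_n\in\mathcal D$ and $u_n\to u$ in $U$. The subset of limits in the strong operator topology is denoted by $\ps S_f(u)$.
\end{definition}

The regularity of the coefficients is needed only for the following classical result, see for example \cite{GL}.

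\begin{theorem}\label{Thm:UCP}
Let $O\subseteq\mathbb R^d$ be open and connected, and let $p\in H^1(O)$ be a weak solution of $L^*p=0$ in $O$. If $p$ vanishes a.e.\ in a nonempty open subset of $O$, then $p=0$ a.e.\ in $O$.
\end{theorem}

\begin{example}[Boundary control]\label{Ex:Boundary}
Let $N\subseteq\mathbb R^d$ be an open ball that meets both $\Omega$ and the interior of $\mathbb R^d\setminus\Omega$. Suppose that there are no obstacles in $\omega:=N\cap\Omega$, that is, $-\psi=\varphi=\infty$ there. Put $U:=H_0^1(N)$ and $f(u):=f_0-L(u|_\Omega)$. Then $S_f(u)+u|_\Omega$ solves the obstacle problem with source $f_0$ and with the boundary values of $u$. The first part of Assumption~\ref{Ass:Control} holds because $L$ is local. If $B^*p=0$, then the zero extension of $p$ solves $L^*p=0$ in $N$. It vanishes in an open subset of $N$, so the second part follows from Theorem~\ref{Thm:UCP}.
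\end{example}

\section{Differentiability Properties of the Solution Operator}\label{Sec:Diff}

Assumptions~\ref{Ass:Control} and~\ref{Ass:Sets} are not used in this section. Let $\xi:=Ly-f(u)$ be the residual. We define the \emph{strictly active set} $\As$ as the complement of the largest quasi-open subset of $\{\psi<\varphi\}$ on which $\xi$ vanishes. In particular,
\[
A_\psi\cap A^\varphi=\{\psi=\varphi\}\subseteq\As .
\]
The \emph{weakly active set} is $\Aw:=(A_\psi\cup A^\varphi)\setminus\As$.

For uniformly separated obstacles, the next lemma is \cite[Lem.~3.7]{RU2}, which builds on \cite{Mignot,Wachsmuth}. It shows that our $\As$ is the set used there. We include a proof because our modified obstacles will touch.

\begin{lemma}\label{Lem:Cone}
We have $I\cap\As=\emptyset$. The tangent cone of $K_\psi^\varphi$ at $y$ is
\[
T=\{z\in H_0^1(\Omega)\mid z\ge0\text{ q.e.\ on }A_\psi,\ z\le0\text{ q.e.\ on }A^\varphi\},
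\]
and the critical cone $\Kc:=T\cap\xi^\perp$ equals $T\cap H_0^1(\Omega\setminus\As)$. Moreover, $K_\psi^\varphi$ is polyhedric, that is, the radial directions contained in $\Kc$ are dense in $\Kc$.
\end{lemma}

\begin{proof}
The cone $T$ is closed and contains all radial directions. Let $z\in T$. Then $z_+\in H_0^1(\{y<\varphi\})$. By Lemma~\ref{Lem:Cap}, $z_+$ is a limit of bounded functions $v_n\in H_0^1(\{\varphi-y>1/n\})$ with $0\le v_n\le z_+$, and these are radial directions. In the same way we find $0\le v_n'\le z_-$ such that $v_n'\to z_-$ and $-v_n'$ is radial. Hence $z$ is the limit of the radial directions $v_n-v_n'$, and $T$ is the tangent cone. In particular, $\xi\ge0$ on $T$. Thus $\xi$ vanishes on $I$, which gives $I\cap\As=\emptyset$.

Now let $z\in\Kc$. If $0\le v\le z_+$, then $v$ and $z-v$ belong to $T$, so $\langle\xi,v\rangle=0$. The same conclusion holds for $0\le v\le z_-$. Consequently $v_n-v_n'\in\Kc$, which proves polyhedricity. By Lemma~\ref{Lem:Cap}, it also follows that $\xi$ vanishes on $\{z\ne0\}\subseteq\{\psi<\varphi\}$. Therefore $z\in H_0^1(\Omega\setminus\As)$. The reverse inclusion is clear.
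\end{proof}

For $\theta\in H^{-1}(\Omega)$, let $\Pi(\theta)$ be the solution of
\begin{equation}\label{DirVI}
\text{Find }\eta\in\Kc:\quad\langle L\eta-\theta,z-\eta\rangle\ge0\quad\forall\,z\in\Kc .
\end{equation}
The map $\Pi$ is Lipschitz continuous, and $\Pi(Lz)=z$ for $z\in\Kc$. By Mignot's theorem on polyhedric sets \cite{Mignot} and the chain rule, $S_f$ is directionally differentiable in the sense of Hadamard, with $S_f'(u;h)=\Pi(Bh)$. By Lemma~\ref{Lem:Cone}, we have $\Kc\cap-\Kc=H_0^1(I)$ and
\begin{equation}\label{Shift}
\Pi(\theta+Lw+\sigma)=\Pi(\theta)+w\qquad\text{for }w\in H_0^1(I),\ \sigma\in H_0^1(\Omega\setminus\As)^\perp .
\end{equation}
All of this applies at any control $u'\in U$. We denote the corresponding inactive set by $I(u')$.

\begin{lemma}\label{Lem:Gateaux}
If $S_f'(u';-h)=-S_f'(u';h)$, then $S_f'(u';h)=R_{I(u')}f'(u')h$. In particular, $S_f'(u')=R_{I(u')}f'(u')$ for all $u'\in\mathcal D$.
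\end{lemma}

\begin{proof}
Both $\eta:=S_f'(u';h)$ and $-\eta$ lie in the critical cone at $u'$, so $\eta\in H_0^1(I(u'))$. Test the variational inequality for $\eta$ with $\eta\pm z$, where $z\in H_0^1(I(u'))$.
\end{proof}

\begin{definition}
For a subspace $U_0\subseteq U$, let
\[
Z(U_0):=\{Bh-Lw-\sigma\mid h\in U_0,\ w\in H_0^1(I),\ \sigma\in H_0^1(\Omega\setminus\As)^\perp\}.
\]
We say that the \emph{density condition} holds if $Z(U)$ is dense in $H^{-1}(\Omega)$.
\end{definition}

The finite dimensional counterpart of this condition is the linear independence constraint qualification for programs with complementarity constraints \cite{SS}. For localized controls it fails if, for example, $\Aw\setminus\omega$ contains a ball, since every test function supported in this ball annihilates $Z(U)$.

\section{Monotonicity on the Hidden Set}\label{Sec:Hidden}

In this section, Assumptions~\ref{Ass:Control} and~\ref{Ass:Sets} are in force. We construct new obstacles that have the same solution operator and satisfy the density condition.

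\subsection{Decomposition of the Hidden Set}

The open set $\Omega\setminus(E_\psi\cup E^\varphi)$ represents $I\cup\omega$. Let $G$ be the union of its connected components that meet $\omega$. Then $G$ is open, $\omega\subseteq G$, and $\partial G\subseteq E_\psi\cup E^\varphi$. Let $F_\psi$ be the union of the connected components of $\Omega\setminus G$ that meet $\partial G\cap E_\psi$, and define $F^\varphi$ in the same way with $E^\varphi$. The following lemma is a form of the unicoherence of simply connected domains.

\begin{lemma}\label{Lem:Topology}
The sets $F_\psi$ and $F^\varphi$ are disjoint and closed in $\Omega$, and their union is $\Omega\setminus G$. Moreover, $F_\psi\cap\partial G\subseteq E_\psi$ and $F^\varphi\cap\partial G\subseteq E^\varphi$.
\end{lemma}

\begin{proof}
Follow a path from a point of $\Omega\setminus G$ to $\omega$ until it first meets $\overline G$. This shows that every component of $\Omega\setminus G$ meets $\partial G$. Hence $F_\psi\cup F^\varphi=\Omega\setminus G$, and the lemma follows if $E_\psi$ or $E^\varphi$ is empty.

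Otherwise, choose $\chi\in C^\infty(\Omega)$ with $\chi=0$ near $E_\psi$ and $\chi=1$ near $E^\varphi$. Since $\nabla\chi$ vanishes near $\partial G$, the field $\beta:=1_{\Omega\setminus G}\nabla\chi$ is smooth and locally a gradient. It vanishes in $\omega$. By Assumption~\ref{Ass:Sets}, its integral along any path with both end points in $\omega$ is zero. Integrating along paths that start in $\omega$, we obtain $\Phi\in C^\infty(\Omega)$ with $\nabla\Phi=\beta$ and $\Phi=0$ on $\overline G$.

The gradient of $\Theta:=\chi-\Phi$ is $1_G\nabla\chi$, which vanishes near $\Omega\setminus G$. So $\Theta$ is constant on each component of $\Omega\setminus G$. Since $\Theta=\chi$ on $\partial G$, we conclude that $F_\psi=\{\Theta=0\}\setminus G$ and $F^\varphi=\{\Theta=1\}\setminus G$. This gives all assertions.
\end{proof}

Let $\Hid$ be the largest quasi-open set disjoint from $G$, see Lemma~\ref{Lem:Cap}. Then
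\begin{equation}\label{HiddenSpace}
H_0^1(\Hid)=\{z\in H_0^1(\Omega)\mid z=0\text{ a.e.\ in }G\}.
\end{equation}
The sets $\Hid_\psi:=\Hid\cap F_\psi=\Hid\setminus F^\varphi$ and $\Hid^\varphi:=\Hid\cap F^\varphi=\Hid\setminus F_\psi$ are quasi-open. Since $\Omega\setminus\overline G\subseteq\Hid$, Lemma~\ref{Lem:Topology} yields
\begin{equation}\label{Wall}
F_\psi\setminus\Hid\subseteq A_\psi\setminus A^\varphi,\qquad F^\varphi\setminus\Hid\subseteq A^\varphi\setminus A_\psi .
\end{equation}

\subsection{Modification of the Obstacles}

We define
\begin{align*}
O_\psi&:=\Hid_\psi\setminus(\As\cup A^\varphi),& C_\psi&:=F_\psi\cap A^\varphi,\\
O^\varphi&:=\Hid^\varphi\setminus(\As\cup A_\psi),& C^\varphi&:=F^\varphi\cap A_\psi .
\end{align*}
The sets $O_\psi,O^\varphi$ are quasi-open, and $C_\psi,C^\varphi$ are quasi-closed. These four sets are disjoint, they lie in $\Hid$ by \eqref{Wall}, and they cover $\Aw\cap\Hid$. The sets from the introduction can therefore be written as
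\begin{equation}\label{Domains}
\Dmin=I\cup O_\psi\cup O^\varphi,\qquad\Dmax=\Omega\setminus(\As\cup C_\psi\cup C^\varphi).
\end{equation}
Both are quasi-open, and $\Dmax\setminus\Dmin=\Aw\setminus\Hid=\Gamma$. The \emph{modified obstacles} are
\[
\hat\psi:=\begin{cases}-\infty&\text{on }O_\psi,\\ y&\text{on }C_\psi,\\ \psi&\text{elsewhere},\end{cases}
\qquad
\hat\varphi:=\begin{cases}+\infty&\text{on }O^\varphi,\\ y&\text{on }C^\varphi,\\ \varphi&\text{elsewhere}.\end{cases}
\]
We have $\hat\psi\le y\le\hat\varphi$. Since $\{\hat\psi<t\}=O_\psi\cup(\{\psi<t\}\setminus C_\psi)\cup\{y<t\}$, the function $\hat\psi$ is quasi upper semicontinuous, and the same holds for $-\hat\varphi$. So Section~\ref{Sec:Diff} applies to the modified obstacles. We mark the corresponding objects with a hat, and write $K$ and $\hat K$ for the two admissible sets.

It is shown in \cite[Lem.~4.2]{RU2} that lowering $\psi$ off the strictly active set does not change the state for the given control. The next theorem provides a modification that leaves the states of all controls unchanged.

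\begin{theorem}\label{Thm:Reduction}
For every $u'\in U$ we have
\[
S_f(u')\ge y\text{ q.e.\ on }F_\psi,\qquad S_f(u')\le y\text{ q.e.\ on }F^\varphi,\qquad\hat S_f(u')=S_f(u').
\]
At the control $u$, the modified problem satisfies $\hat I=\Dmin$, $\Omega\setminus\hat A_{\mathrm s}=\Dmax$, and
\begin{equation}\label{KHat}
\hat\Kc=\{z\in H_0^1(\Dmax)\mid z\ge0\text{ q.e.\ on }\Gamma\cap A_\psi,\ z\le0\text{ q.e.\ on }\Gamma\cap A^\varphi\}.
\end{equation}
\end{theorem}

\begin{proof}
We first show $\hat S_f(u)=y$. For $z\in\hat K$, the function $(z-y)_-$ vanishes on $A_\psi\setminus O_\psi$, so it lies in $H_0^1((\Omega\setminus A_\psi)\cup O_\psi)_+$. The residual $\xi$ is nonpositive on $H_0^1(\Omega\setminus A_\psi)_+\subseteq-T$, and it vanishes on $O_\psi$. Lemma~\ref{Lem:Cap} gives $\langle\xi,(z-y)_-\rangle\le0$. Symmetrically, $\langle\xi,(z-y)_+\rangle\ge0$. Hence $\langle\xi,z-y\rangle\ge0$.

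Next, consider either the original or the modified problem, and let $y'$ be its solution for the control $u'$. By \eqref{Wall}, its lower obstacle equals $y$ on $F_\psi\setminus\Hid$. Thus $(y-y')_+$ vanishes outside the union of the disjoint quasi-open sets $\Hid_\psi$ and $\Omega\setminus F_\psi$. By Lemma~\ref{Lem:Cap},
\[
w:=1_{\Hid_\psi}(y-y')_+\in H_0^1(\Hid_\psi).
\]
At each point, $y-w$ and $y'+w$ take one of the values $y$ and $y'$, so both functions are admissible. We test the inequality for $y$ with $y-w$, test the one for $y'$ with $y'+w$, and add. Since $L$ is local and $w=0$ in $\omega$, Assumption~\ref{Ass:Control} gives
\[
\langle Lw,w\rangle=\langle L(y-y'),w\rangle\le\langle f(u)-f(u'),w\rangle=0 .
\]
Hence $w=0$, and $y'\ge y$ on $F_\psi$. In the same way, $y'\le y$ on $F^\varphi$.

On $C_\psi$ and $C^\varphi$ these inequalities show $S_f(u')\in\hat K$. On $O_\psi$ and $O^\varphi$ they show $\hat S_f(u')\in K$. Both states therefore solve the variational inequality on $K\cap\hat K$, and so they coincide.

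Finally, $\hat A_\psi=(A_\psi\setminus O_\psi)\cup C_\psi$ and $\hat A^\varphi=(A^\varphi\setminus O^\varphi)\cup C^\varphi$. The union of these sets is $\Omega\setminus\Dmin$, and their intersection is $\{\hat\psi=\hat\varphi\}=\{\psi=\varphi\}\cup C_\psi\cup C^\varphi$. The residual is unchanged, so $\hat A_{\mathrm s}=\As\cup C_\psi\cup C^\varphi$. The obstacles are unchanged on $\Gamma$, and \eqref{KHat} follows from Lemma~\ref{Lem:Cone}.
\end{proof}

\subsection{Verification of the Density Condition}

\begin{theorem}\label{Thm:CQ}
The modified problem satisfies the density condition. More generally, $\hat Z(U_0)$ is dense in $H^{-1}(\Omega)$ whenever the second part of Assumption~\ref{Ass:Control} holds with the subspace $U_0$ in place of $U$.
\end{theorem}

\begin{proof}
Let $p\in H_0^1(\Omega)$ annihilate $\hat Z(U_0)$. By Theorem~\ref{Thm:Reduction}, this means that $p$ annihilates $BU_0$, that $L^*p$ vanishes on $\Dmin\supseteq I$, and that $p\in H_0^1(\Dmax)$. By assumption, $p=0$ a.e.\ in $\omega$. So $L^*p$ vanishes on $\omega$ as well, and hence on $I\cup\omega\supseteq G$. Every component of $G$ meets $\omega$, and Theorem~\ref{Thm:UCP} gives $p=0$ a.e.\ in $G$.

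By \eqref{HiddenSpace}, $p$ vanishes q.e.\ outside $\Hid$, in particular on $\Gamma=\Dmax\setminus\Dmin$. Thus $p\in H_0^1(\Dmin)$. It follows that $\langle L^*p,p\rangle=0$, so $p=0$.
\end{proof}

\section{Limits of G\^ateaux Derivatives}\label{Sec:Limits}

This section deals with arbitrary obstacles and does not use Assumptions~\ref{Ass:Control} and~\ref{Ass:Sets}. It will be applied to the modified obstacles. Let $\mathcal R$ be the set of all limits, in the weak operator topology, of sequences $R_{I(u_n)}$ with $u_n\in\mathcal D$ and $u_n\to u$. By Theorem~\ref{Thm:Gamma} and Lemma~\ref{Lem:Gateaux}, all elements of $\mathcal R$ have the form $R_\mu$, and
\begin{equation}\label{DiffR}
\partial S_f(u)=\{RB\mid R\in\mathcal R\}.
\end{equation}
The weak operator topology is metrizable on bounded subsets of $\mathcal L(H^{-1}(\Omega),H_0^1(\Omega))$. A diagonal argument therefore shows that $\mathcal R$ is closed.

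\subsection{Limits of Inactive Sets}

For the unilateral problem with continuous data, the following bound is contained in \cite{RW}.

\begin{lemma}\label{Lem:Upper}
If $u_n\to u$ in $U$ and $R_{I(u_n)}\rightharpoonup R_\mu$, then $\mu\in\M(I,\Omega\setminus\As)$.
\end{lemma}

\begin{proof}
Put $y_n:=S_f(u_n)$ and $O:=\{\psi+\varepsilon<y<\varphi-\varepsilon\}$. Then $O\cap\{|y_n-y|<\varepsilon\}\subseteq I(u_n)$, and Lemma~\ref{Lem:Pass} gives $\mu(O)=0$. Letting $\varepsilon\to0$, we obtain $\mu(I)=0$.

The residuals $Ly_n-f(u_n)$ vanish on $I(u_n)$ and converge to $\xi$. By the second part of Lemma~\ref{Lem:Pass} with $O=\Omega$, the functional $\xi$ annihilates $V_\mu$. Let $v\in V_\mu$. Since $V_\mu$ contains all $z\in H_0^1(\Omega)$ with $0\le z\le|v|$, Lemma~\ref{Lem:Cap} shows that $\xi$ vanishes on $\{v\ne0\}$. Moreover, $I(u_n)\subseteq\{\psi<\varphi\}$, so the range of $R_\mu$, and hence $V_\mu$, lies in $H_0^1(\{\psi<\varphi\})$. Thus $\{v\ne0\}\subseteq\Omega\setminus\As$.
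\end{proof}

\begin{lemma}\label{Lem:Pair}
Let $D$ be quasi-open with $I\subseteq D\subseteq\Omega\setminus\As$, and let
\[
\mathcal C:=\{z\in H_0^1(\Omega)\mid z\ge0\text{ q.e.\ on }A_\psi\setminus D,\ z\le0\text{ q.e.\ on }A^\varphi\setminus D\}.
\]
Then there are $\bar\eta\in\Kc$ and $\bar\lambda\in H^{-1}(\Omega)$ such that
\[
\Pi(L\bar\eta-\bar\lambda)=\bar\eta,\qquad I\cup\{\bar\eta\ne0\}=D,\qquad\mathcal C\cap\bar\lambda^\perp=H_0^1(D).
\]
\end{lemma}

\begin{proof}
Choose $e_1,e_2\in H_0^1(\Omega)_+$ with $\{e_1>0\}=D\setminus A^\varphi$ and $\{e_2>0\}=D\setminus A_\psi$. Then $\bar\eta:=e_1-e_2\in\Kc$. Since $D\cap A_\psi\cap A^\varphi=\emptyset$, the second identity holds.

The closed convex cone $\mathcal C$ contains $\Kc$, and $\mathcal C\cap-\mathcal C=H_0^1(D)$. Let $(\lambda^k)_{k\in\mathbb N}$ be dense in the set of functionals of norm at most one that are nonnegative on $\mathcal C$. Put $\bar\lambda:=\sum_k2^{-k}\lambda^k$. This functional is nonnegative on $\mathcal C$ and hence annihilates $H_0^1(D)$. Therefore $\langle\bar\lambda,z-\bar\eta\rangle\ge0$ for $z\in\Kc$, which is the first identity. If $z\in\mathcal C\cap\bar\lambda^\perp$, then $\langle\lambda^k,z\rangle=0$ for all $k$. The separation theorem gives $-z\in\mathcal C$, so $z\in H_0^1(D)$.
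\end{proof}

\begin{lemma}\label{Lem:Lower}
If the density condition holds, then $R_D\in\mathcal R$ for every quasi-open set $D$ with $I\subseteq D\subseteq\Omega\setminus\As$.
\end{lemma}

\begin{proof}
Take $\bar\eta$, $\bar\lambda$ and $\mathcal C$ from Lemma~\ref{Lem:Pair}. Choose elements $Bh_m-Lw_m-\sigma_m$ of $Z(U)$ that converge to $L\bar\eta-\bar\lambda$. Put $\eta_m:=S_f'(u;h_m)$ and $\lambda_m:=L\eta_m-Bh_m$. By \eqref{Shift} and the continuity of $\Pi$,
\begin{equation}\label{Approx}
\eta_m-w_m\to\bar\eta\ \text{ in }H_0^1(\Omega),\qquad\lambda_m+\sigma_m\to\bar\lambda\ \text{ in }H^{-1}(\Omega).
\end{equation}

First, fix $m$. Choose $u_n\in\mathcal D$ with $\|u_n-u-h_m/n\|_U\le n^{-2}$, and denote the states and residuals by $y_n$ and $\xi_n$. Then
\[
n(y_n-y)\to\eta_m\ \text{ in }H_0^1(\Omega),\qquad n(\xi_n-\xi)\to\lambda_m\ \text{ in }H^{-1}(\Omega).
\]
Along a subsequence, $R_{I(u_n)}\rightharpoonup R_{\mu_m}\in\mathcal R$, and $\mu_m\in\M(I,\Omega\setminus\As)$ by Lemma~\ref{Lem:Upper}. We claim that
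\begin{equation}\label{Claim}
\eta_m-w_m=0\quad\mu_m\text{-a.e.},\qquad\lambda_m+\sigma_m\text{ annihilates }V_{\mu_m}.
\end{equation}

Let $\rho_n:=|y_n-y|+|n(y_n-y)-\eta_m|$ and $O:=\{\eta_m>\varepsilon\}\cap\{y<\varphi-\varepsilon\}$. On $O\cap\{\rho_n<\varepsilon\}$ we have $\psi\le y<y_n<\varphi$, so this set lies in $I(u_n)$. Lemma~\ref{Lem:Pass} gives $\mu_m(O)=0$. Since $\eta_m\le0$ on $A^\varphi$, letting $\varepsilon\to0$ yields $\mu_m(\{\eta_m>0\})=0$. Symmetrically, $\mu_m(\{\eta_m<0\})=0$. Together with $\mu_m(I)=0$, this proves the first part of \eqref{Claim}.

The functional $n(\xi_n-\xi)$ annihilates $H_0^1(I(u_n))\cap H_0^1(\Omega\setminus\As)$. By the second part of Lemma~\ref{Lem:Pass} with $O=\Omega\setminus\As$, its limit $\lambda_m$ annihilates $V_{\mu_m}$. So does $\sigma_m$, and \eqref{Claim} is proved.

Now let $m\to\infty$. Along a subsequence, $R_{\mu_m}\rightharpoonup R_\mu$. Since $\mathcal R$ is closed, $R_\mu\in\mathcal R$, and hence $\mu\in\M(I,\Omega\setminus\As)$. By \eqref{Approx} and \eqref{Claim}, the first part of Lemma~\ref{Lem:Pass} applies with $O=\{|\bar\eta|>\varepsilon\}$ and $\rho_m=|\eta_m-w_m-\bar\eta|$. It gives $\mu(\{\bar\eta\ne0\})=0$, so $\mu(D)=0$. The second part, with $O=\Omega$, shows that $\bar\lambda$ annihilates $V_\mu$.

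Let $v\in V_\mu$, and choose $e\in H_0^1(\Omega)_+$ with $\{e>0\}=\Omega\setminus A^\varphi$. Then
\[
\min(|v|,e)\in\mathcal C\cap V_\mu\subseteq\mathcal C\cap\bar\lambda^\perp=H_0^1(D).
\]
Thus $v=0$ outside $D\cup A^\varphi$. Symmetrically, $v=0$ outside $D\cup A_\psi$. Since $v$ also vanishes on $A_\psi\cap A^\varphi\subseteq\As$, we get $v\in H_0^1(D)$. Hence $\mu\in\M(D,D)$, and $R_D=R_\mu\in\mathcal R$.
\end{proof}

\subsection{Approximation of Measures by Holes in a Given Set}

For $D_-=\emptyset$ and $D_+=\Omega$, the next lemma is the density theorem of Dal Maso and Mosco \cite{DMM}. In our situation the holes have to lie in $D_+\setminus D_-$, so they cannot be taken to be small balls. We select them by a greedy procedure instead.

\begin{lemma}\label{Lem:Holes}
Let $D_-\subseteq D_+$ be quasi-open and let $\mu\in\M(D_-,D_+)$. Then there are quasi-open sets $D_n$ with $D_-\subseteq D_n\subseteq D_+$ and $R_{D_n}\rightharpoonup R_\mu$.
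\end{lemma}

\begin{proof}
Write $w:=w_\mu$, $\nu:=\nu_\mu$ and $W:=D_+\setminus D_-$. Testing the equation for $w$ with $e\ge0$ such that $\{e>0\}=D_-$ gives $\nu(D_-)=0$. In the same way, $\nu_D(D)=0$ for every quasi-open $D$. The norms $\|\nu_D\|_{H^{-1}(\Omega)}$ are bounded by a constant $M$. Hence $\nu_D(C)\le M\capa(C)^{1/2}$ for compact $C\subseteq\Omega$.

\emph{Step 1: Monotonicity.} We claim that
\begin{equation}\label{Kato}
D'\subseteq D\quad\Longrightarrow\quad\nu_{D'}\le\nu_D\ \text{ on }\Omega\setminus D .
\end{equation}
This is a case of Kato's inequality for measures, compare \cite{BP}. The function $v:=w_D-w_{D'}$ is nonnegative, vanishes outside $D$, and satisfies $L_0v=\nu_{D'}-\nu_D$. For $0\le\chi\in C_{\mathrm c}^\infty(\Omega)$, we test with $\chi\,(1-v/\varepsilon)_+$ and drop a nonpositive term to obtain
\[
\int_\Omega\chi\,(1-v/\varepsilon)_+\diff(\nu_{D'}-\nu_D)\le\int_{\{0<v<\varepsilon\}}|a\nabla v|\,|\nabla\chi|\diff x .
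\]
As $\varepsilon\to0$, this becomes $\int_{\{v=0\}}\chi\diff(\nu_{D'}-\nu_D)\le0$, which proves \eqref{Kato}.

\emph{Step 2: Selection of the holes.} Fix $n$ and let $\Omega_n$ be the compact set of points with distance at least $1/n$ from $\mathbb R^d\setminus\Omega$. Since $\nu$ is a Radon measure, there are disjoint compact sets $Q_1,\dots,Q_N\subseteq\Omega$ of diameter less than $1/n$ with $\nu(\Omega_n\setminus\bigcup_iQ_i)<1/n$. Points have capacity zero because $d\ge2$. So we can write each $Q_i$ as a finite union of compact pieces $C$ with $M\capa(C)^{1/2}\le\delta:=1/(nN)$.

For a union $P$ of pieces, put
\[
D(P):=D_-\cup(D_+\setminus P),\qquad m_i(P):=\nu_{D(P)}(W\cap Q_i)=\nu_{D(P)}(W\cap Q_i\cap P).
\]
The set $W\cap P$ is disjoint from $D(P)$. By \eqref{Kato}, adding a piece of $Q_i$ to $P$ therefore increases $m_i$ by at most $\delta$ and does not increase $m_j$ for $j\ne i$.

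We start with $P=\emptyset$. As long as there is an index $i$ with $m_i(P)<\nu(W\cap Q_i)$ and $Q_i\not\subseteq P$, we add a new piece of $Q_i$. The procedure stops after finitely many steps, and then
\[
m_i(P)\le\nu(W\cap Q_i)+\delta\ \text{ for all }i,\qquad Q_i\subseteq P\ \text{ if }m_i(P)<\nu(W\cap Q_i).
\]
Let $D_n:=D(P)$. For the indices with $m_i(P)<\nu(W\cap Q_i)$, put $\vartheta_n:=1-m_i(P)/\nu(W\cap Q_i)$ on $W\cap Q_i$. Put $\vartheta_n:=0$ elsewhere. Then $0\le\vartheta_n\le1$ and $\vartheta_nw_{D_n}=0$ q.e.

\emph{Step 3: Convergence.} Consider the measures $\alpha_n:=1_W\nu_{D_n}$ and $\beta_n:=1_W(1-\vartheta_n)\nu\le\nu$. The first is concentrated on $\bigcup_iQ_i$, and $\sum_i|\alpha_n(Q_i)-\beta_n(Q_i)|\le1/n$. For $z\in C_{\mathrm c}^\infty(\Omega)$, the oscillation of $z$ on each $Q_i$ is $O(1/n)$, and $\nu$ is finite near the support of $z$. By the choice of the sets $Q_i$, it follows that $\int z\diff(\alpha_n-\beta_n)\to0$. Both sequences of measures are bounded in $H^{-1}(\Omega)$, so this convergence extends to all $z\in H_0^1(\Omega)$.

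Neither $\nu$ nor $\nu_{D_n}$ charges $D_-$. For $z\in H_0^1(D_+)$ we thus have
\[
\langle L_0(w_{D_n}-w),z\rangle=\int_Wz\diff\nu-\int_\Omega z\diff\alpha_n=\int_\Omega z\,\vartheta_n\diff\nu+o(1).
\]
Let $w_{D_n}\rightharpoonup\bar w$ along a subsequence, and take $z=\bar w-w\in H_0^1(D_+)$. Since $w\ge0$ and $\vartheta_nw_{D_n}=0$,
\[
\langle L_0(\bar w-w),\bar w-w\rangle\le\limsup_{n\to\infty}\int_\Omega(\bar w-w_{D_n})\,\vartheta_n\diff\nu\le\lim_{n\to\infty}\langle\nu,|\bar w-w_{D_n}|\rangle=0 .
\]
Hence $\bar w=w$. So the whole sequence $w_{D_n}$ converges weakly to $w$, and Theorem~\ref{Thm:Gamma} completes the proof.
\end{proof}

\section{Generalized Derivatives and Stationarity for Localized Controls}\label{Sec:Main}

We can now prove the main theorem. Recall the sets $\Dmin$ and $\Dmax$ from \eqref{Domains}, and that $\Gamma=\Aw\setminus\Hid$.

\begin{theorem}\label{Thm:Main}
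Under Assumptions~\ref{Ass:Control} and~\ref{Ass:Sets}, the following statements hold.
\begin{enumerate}
\item $\partial S_f(u)=\{R_\mu f'(u)\mid\mu\in\M(\Dmin,\Dmax)\}$.
\item $\ps S_f(u)=\{R_Df'(u)\mid D\text{ quasi-open},\ \Dmin\subseteq D\subseteq\Dmax\}$.
\item In these formulas, the generalized derivative determines the operator $R_\mu$, respectively the set $D$.
\item $S_f$ is G\^ateaux differentiable at $u$ if and only if $\capa(\Gamma)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{Thm:Reduction}, we may pass to the modified obstacles, and we drop the hats in this proof. Then $I=\Dmin$, $\Omega\setminus\As=\Dmax$ and $\Aw=\Gamma$. The density condition holds by Theorem~\ref{Thm:CQ}.

ad 1.: Since $\mathcal R$ is closed, Lemmas~\ref{Lem:Upper}, \ref{Lem:Lower} and~\ref{Lem:Holes} give $\mathcal R=\{R_\mu\mid\mu\in\M(\Dmin,\Dmax)\}$. Now use \eqref{DiffR}.

ad 2.: Let $\Dmin\subseteq D\subseteq\Dmax$. By Lemma~\ref{Lem:Lower}, there are $u_n\in\mathcal D$ with $u_n\to u$ and $R_{I(u_n)}\rightharpoonup R_D$. For $h\in U$, the functions $\eta_n:=S_f'(u_n)h$ converge weakly to $\eta:=R_DBh$, and
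\begin{equation}\label{Energy}
\langle L\eta_n,\eta_n\rangle=\langle f'(u_n)h,\eta_n\rangle .
\end{equation}
The right-hand side tends to $\langle Bh,\eta\rangle=\langle L\eta,\eta\rangle$. Hence $\langle L(\eta_n-\eta),\eta_n-\eta\rangle\to0$, and $R_DB\in\ps S_f(u)$.

Conversely, let $S_f'(u_n)\to\Xi$ in the strong operator topology, where $u_n\to u$. By the first statement, $\Xi=R_\mu B$ with $\mu\in\M(\Dmin,\Dmax)$. Passing to the limit in \eqref{Energy} and comparing with \eqref{Relaxed}, we obtain $\int(\Xi h)^2\diff\mu=0$ for all $h\in U$. Let $(h_k)_{k\in\mathbb N}$ be dense in $U$ and put
\[
D:=\Dmin\cup\bigcup_{k}\{\Xi h_k\ne0\}\subseteq\Dmax .
\]
This set is quasi-open, $\mu(D)=0$, and $\Xi$ maps into $H_0^1(D)$. Every $z\in H_0^1(D)$ vanishes $\mu$-a.e., and testing \eqref{Relaxed} with such $z$ gives $\Xi=R_DB$.

ad 3.: For $\mu\in\M(\Dmin,\Dmax)$ and $Bh-Lw-\sigma\in Z(U)$, we have $R_\mu(Bh-Lw-\sigma)=R_\mu Bh-w$. So $R_\mu B$ determines $R_\mu$ on a dense subspace. The range of $R_D$ is $H_0^1(D)$, which determines $D$ by Lemma~\ref{Lem:Cap}.

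ad 4.: If $\capa(\Gamma)=0$, then $\Kc=H_0^1(I)$ and $\Pi$ is linear. Conversely, let $u\in\mathcal D$. By Lemma~\ref{Lem:Gateaux} and \eqref{Shift}, $\Pi$ maps $Z(U)$ into $H_0^1(I)$. By density, all values of $\Pi$ lie in $H_0^1(I)$. Lemma~\ref{Lem:Pair} with $D=\Dmax$ now gives $\Dmax=\Dmin$.
\end{proof}

For $\omega=\Omega$, Assumption~\ref{Ass:Sets} is void and $\Hid=\emptyset$. With $f=\operatorname{id}$ and $\varphi\equiv\infty$, we recover the formulas of \cite{RW}. The next example shows the effect of localization.

\begin{example}
Let $\Omega=\{|x|<4\}\subseteq\mathbb R^2$, $L=-\Delta$, and
\[
\psi:=-\operatorname{dist}(\cdot,\{2\le|x|\le3\}),\qquad\varphi:=\operatorname{dist}(\cdot,\{|x|\le1\}).
\]
Let $\omega$ be any disk in $\{3<|x|<4\}$, let $f(u)=1_\omega u$ on $L^2(\omega)$, and take $u=0$. Then $y=0$, and both the annulus $\{2\le|x|\le3\}$ and the disk $\{|x|\le1\}$ are weakly active. We find
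\[
\Hid=\Hid_\psi=\{|x|<3\},\qquad\Gamma=\{|x|=3\},\qquad\Dmax=\{1<|x|<4\}.
\]
So for every $\Xi\in\partial S_f(0)$, the function $\Xi h$ vanishes on the inner disk and is harmonic in $\{1<|x|<3\}$. On the circle $\Gamma$ every capacitary measure occurs, however small $\omega$ is. The two elements from \cite{RU2} correspond to the measures $0$ and $\infty$ on $\Gamma$.
\end{example}

\subsection{Adjoint Representation of the Clarke Subdifferential}

Let $J\colon H_0^1(\Omega)\times U\to\mathbb R$ be continuously differentiable, and let $j:=J(S_f(\cdot),\cdot)$ be the reduced objective. We write $J_y$ and $J_u$ for the partial derivatives at $(y,u)$. For quasi-open $D$, let $q_D\in H_0^1(D)$ solve
\[
\langle L^*q_D,z\rangle=\langle J_y,z\rangle\quad\forall\,z\in H_0^1(D).
\]

\begin{corollary}
Under Assumptions~\ref{Ass:Control} and~\ref{Ass:Sets}, the Clarke subdifferential $\partial_Cj(u)$ is the weak-$*$ closed convex hull of
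\[
\{f'(u)^*q_D+J_u\mid D\text{ quasi-open},\ \Dmin\subseteq D\subseteq\Dmax\}.
\]
\end{corollary}

\begin{proof}
We have $\langle B^*q_D,h\rangle=\langle J_y,R_DBh\rangle$. By Theorem~\ref{Thm:Main}, the listed elements are weak-$*$ limits of G\^ateaux derivatives of $j$ at points converging to $u$. So they belong to $\partial_Cj(u)$. It remains to bound Clarke's directional derivative $j^\circ(u;h)$ by their support function.

Choose $v_n\to u$ and $t_n\searrow0$ with $(j(v_n+t_nh)-j(v_n))/t_n\to j^\circ(u;h)$. The Lipschitz curve $t\mapsto S_f(v_n+th)$ is differentiable almost everywhere. Hence the segment from $v_n$ to $v_n+t_nh$ contains a point $u_n$ at which this curve is differentiable and $j'(u_n;h)$ is at least the difference quotient. We apply Lemma~\ref{Lem:Gateaux}, Theorem~\ref{Thm:Gamma} and Lemma~\ref{Lem:Upper} to the modified obstacles and obtain
\[
j^\circ(u;h)\le\langle J_y,R_\mu Bh\rangle+\langle J_u,h\rangle
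\]
for some $\mu\in\M(\Dmin,\Dmax)$. By Lemma~\ref{Lem:Holes}, the right-hand side is at most the supremum of $\langle B^*q_D+J_u,h\rangle$ over the admissible sets $D$.
\end{proof}

\subsection{Strong Stationarity}

Consider the minimization of $j$ over a closed convex set $U_{\mathrm{ad}}\subseteq U$ that contains $u$. Let $T_{\mathrm{ad}}$ be the tangent cone of $U_{\mathrm{ad}}$ at $u$. If $u$ is a local minimizer, then it is \emph{B-stationary}, that is,
\begin{equation}\label{BStat}
\langle J_y,S_f'(u;h)\rangle+\langle J_u,h\rangle\ge0\quad\forall\,h\in T_{\mathrm{ad}} .
\end{equation}

\begin{theorem}\label{Thm:Stationarity}
Let Assumptions~\ref{Ass:Control} and~\ref{Ass:Sets} be satisfied, and suppose that the second part of Assumption~\ref{Ass:Control} holds with $U_0:=T_{\mathrm{ad}}\cap-T_{\mathrm{ad}}$ in place of $U$. Then $u$ is B-stationary if and only if there is $p\in H_0^1(\Omega)$ with
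\begin{equation}\label{SStat}
p\in\hat\Kc,\qquad\langle J_y-L^*p,z\rangle\ge0\quad\forall\,z\in\hat\Kc,\qquad\langle f'(u)^*p+J_u,h\rangle\ge0\quad\forall\,h\in T_{\mathrm{ad}},
\end{equation}
where $\hat\Kc$ is the cone \eqref{KHat}. The multiplier $p$ is unique.
\end{theorem}

The additional hypothesis is void for $U_{\mathrm{ad}}=U$. By Theorem~\ref{Thm:UCP}, it also holds in the model case with box constraints if $\omega\subseteq I$ is connected and the control bounds are inactive a.e.\ in some ball. The construction of $p$ below adapts Mignot's extension argument \cite{Mignot}.

\begin{proof}
Let $u$ be B-stationary. For $\theta=Bh-Lw-\sigma\in\hat Z(U_0)$, we apply \eqref{Shift} to the modified problem and use \eqref{BStat} to get
\[
\ell(\theta):=-\langle J_u,h\rangle-\langle J_y,w\rangle\le\langle J_y,\hat\Pi(\theta)\rangle\le C\|\theta\|_{H^{-1}(\Omega)} .
\]
The same estimate holds for $(-h,-w,-\sigma)$. So $\ell$ is a well defined bounded linear functional on $\hat Z(U_0)$, and this space is dense by Theorem~\ref{Thm:CQ}. Hence $\ell=\langle\cdot,p\rangle$ for some $p\in H_0^1(\Omega)$, and by continuity
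\[
\langle\theta,p\rangle\le\langle J_y,\hat\Pi(\theta)\rangle\quad\forall\,\theta\in H^{-1}(\Omega).
\]
If $\theta$ is nonpositive on $\hat\Kc$, then $\hat\Pi(\theta)=0$. The bipolar theorem therefore gives $p\in\hat\Kc$. The choice $\theta=Lz$ with $z\in\hat\Kc$ gives the second condition in \eqref{SStat}.

For $h\in T_{\mathrm{ad}}$, choose $\theta_m=Bh_m-Lw_m-\sigma_m\in\hat Z(U_0)$ with $\theta_m\to Bh$. Then $h-h_m\in T_{\mathrm{ad}}$ and $S_f'(u;h-h_m)=\hat\Pi(Bh-\theta_m)-w_m$. By \eqref{BStat},
\[
0\le\langle J_y,\hat\Pi(Bh-\theta_m)\rangle+\langle\theta_m,p\rangle+\langle J_u,h\rangle\to\langle B^*p+J_u,h\rangle .
\]
This is the third condition.

Conversely, let \eqref{SStat} hold, let $h\in T_{\mathrm{ad}}$ and put $\eta:=S_f'(u;h)\in\hat\Kc$. Testing the variational inequality for $\eta$ with $\eta+p$ gives $\langle L\eta-Bh,p\rangle\ge0$. Hence
\[
\langle J_y,\eta\rangle\ge\langle L\eta,p\rangle\ge\langle Bh,p\rangle\ge-\langle J_u,h\rangle .
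\]
Finally, the inequalities in \eqref{SStat} are equations on the subspaces $H_0^1(\Dmin)$ and $U_0$. So the difference of two multipliers annihilates $\hat Z(U_0)$ and is zero.
\end{proof}

The classical system of strong stationarity is \eqref{SStat} with the original critical cone $\Kc$ in place of $\hat\Kc$. The next theorem shows exactly when it can be used.

\begin{theorem}\label{Thm:Classical}
Let Assumptions~\ref{Ass:Control} and~\ref{Ass:Sets} hold and let $U_{\mathrm{ad}}=U$. If $\capa(\Aw\cap\Hid)=0$, then the classical system is equivalent to B-stationarity at $u$ for every $J$. Otherwise, there is a linear objective for which $u$ is a global minimizer and the classical system has no solution.
\end{theorem}

\begin{proof}
In the first case we have $\hat\Kc=\Kc$, and Theorem~\ref{Thm:Stationarity} applies. In the second case we may assume, by symmetry, that $\Aw\cap O_\psi$ or $\Aw\cap C_\psi$ has positive capacity.

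Suppose $\capa(\Aw\cap O_\psi)>0$. Choose $e\in H_0^1(\Omega)_+$ with $\{e>0\}=O_\psi$. Then $e\in\Kc$ and $-e\notin\Kc$. Put $J(y',u'):=-\langle Ly',e\rangle$. For $y'=S_f(u')=\hat S_f(u')$ we have $y'-e\in\hat K$, and so
\[
\langle Ly',e\rangle\le\langle f(u'),e\rangle=\langle f(u),e\rangle=\langle Ly,e\rangle .
\]
Thus $u$ is a global minimizer. If $p$ solved the classical system, the choice $z=p+e\in\Kc$ would give $\langle L(p+e),p+e\rangle\le0$. Then $p=-e\notin\Kc$, a contradiction.

Suppose $\capa(\Aw\cap C_\psi)>0$. Choose $e\in H_0^1(\Omega)_+$ with $\{e>0\}=\Omega\setminus(\As\cup A_\psi)$. Then $-e\in\Kc$, but $-e$ does not belong to the closed convex cone $\{z\mid z\ge0\text{ q.e.\ on }C_\psi\}$. So there is $g\in H^{-1}(\Omega)$ that is nonnegative on this cone and satisfies $\langle g,-e\rangle<0$. Put $J(y',u'):=\langle g,y'\rangle$. All states agree on $C_\psi$ by Theorem~\ref{Thm:Reduction}, so $j$ is constant. A solution $p$ of the classical system is nonpositive on $C_\psi\subseteq A^\varphi$. The choice $z=p$ gives $\langle Lp,p\rangle\le\langle g,p\rangle\le0$, so $p=0$. The choice $z=-e$ now gives a contradiction.
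\end{proof}

\subsection{The Role of the Topological Condition}

If a hidden region borders on both a lower and an upper visible active set, then the state need not be monotone there. In the following example, all assumptions hold except the second part of Assumption~\ref{Ass:Sets}, and the second statement of Theorem~\ref{Thm:Main} fails for every choice of $\Dmin$ and $\Dmax$. We do not have a description of the differential in such configurations.

\begin{example}
Let $\Omega=(0,5)\times(0,1)$, $L=-\Delta$ and $\Sigma_i:=\{i\}\times(0,1)$. Let $\psi=0$ on $\Sigma_1\cup\Sigma_2$ and $\varphi=0$ on $\Sigma_3\cup\Sigma_4$, and let the obstacles be infinite elsewhere. Take $\omega:=\{x\in\Omega\mid x_1<1\text{ or }x_1>4\}$, $U=L^2(\omega)$, $f(u)=1_\omega u$ and $u=0$. We write $s(x):=\sin(\pi x_2)$ and $h:=s|_\omega$.

Put $g(t):=-\sinh(\pi(t-2))$ on $[1,2]$ and $g(t):=-2\sinh(\pi(t-2))$ on $[2,4]$. Extend $g$ smoothly across $1$ and $4$ such that $g(0)=g(5)=0$. Then $y':=g(x_1)\,s$ is the state of $u':=-\Delta y'|_\omega$, and its residual is the measure with density $\pi s$ on $\Sigma_2$. Its active and strictly active sets both equal $\Sigma_2$. Hence $S_f'(tu')=R_{\Omega\setminus\Sigma_2}B$ for all $t>0$. By symmetry,
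\[
R_{\Omega\setminus\Sigma_i}B\in\ps S_f(0),\qquad i=2,3 .
\]
No other quasi-open set represents these operators. Indeed, $R_{\Omega\setminus\Sigma_i}Bh$ is positive off $\Sigma_i$, and its residual has a nowhere vanishing density of one sign on $\Sigma_i$. A formula as in Theorem~\ref{Thm:Main} would therefore also admit the intersection $D^*:=\Omega\setminus(\Sigma_2\cup\Sigma_3)$. We show that $R_{D^*}B\notin\ps S_f(0)$.

Suppose that $\eta_n:=R_{I(u_n)}Bh$ converges in $H_0^1(\Omega)$ to $\eta^*:=R_{D^*}Bh$. By separation of variables, $\eta^*>0$ on $\Sigma_1$, and $Bh-L\eta^*$ is the measure with density $c_0s$ on $\Sigma_2\cup\Sigma_3$, where $c_0>0$. Put $y_n:=S_f(u_n)$ and $m_i:=\int_{\Sigma_i}y_ns\diff x_2$, so that $m_1,m_2\ge0\ge m_3,m_4$.

Let $\tau_i:=s\,\sinh(\pi(1-|x_1-i|)_+)$ and $\kappa:=2\cosh\pi$. Integration by parts gives $\langle Ly_n,\tau_i\rangle=\pi(\kappa m_i-m_{i-1}-m_{i+1})$ for $i=2,3$. Since $y_n+\tau_2$ and $y_n-\tau_3$ are admissible, this number is nonnegative for $i=2$ and nonpositive for $i=3$. Subtracting, we obtain
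\begin{equation}\label{ExLower}
m_1-m_4\le(\kappa+1)(m_2-m_3).
\end{equation}

The state $y_n$ vanishes on its active set. Testing its equation with $\chi\min(1,(y_n)_\pm/\varepsilon)$ for cut-off functions $\chi\ge0$ shows that $|y_n|$ is subharmonic in $(1,4)\times(0,1)$. We compare it with the harmonic function that has the same boundary values. The Fourier series of this function and the bound $|\sin(k\pi x_2)|\le k\,s$ give $|y_n|\le C(m_1-m_4)$ for $3/2\le x_1\le7/2$, with $C$ independent of $n$.

Let $\chi=\chi(x_1)\ge0$ be a smooth cut-off function supported in this range, with $\chi=1$ on $[2,3]$. Testing with $\chi^2y_n$ yields $\|\chi y_n\|_{H_0^1(\Omega)}=\|y_n\nabla\chi\|_{L^2(\Omega)}\le C(m_1-m_4)$. Since $\chi|y_n|\in H_0^1(I(u_n))$,
\[
c_0(m_2-m_3)=\langle Bh-L\eta^*,\chi|y_n|\rangle=\langle L(\eta_n-\eta^*),\chi|y_n|\rangle\le C\,\|\eta_n-\eta^*\|_{H_0^1(\Omega)}\,(m_1-m_4).
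\]
Together with \eqref{ExLower}, this forces $m_1=m_4=0$ for large $n$. Then $y_n$, and hence $\eta_n$, has zero trace on $\Sigma_1$. This contradicts $\eta^*>0$ on $\Sigma_1$.
\end{example}

\end{document}
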